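# A Short Proof of the Common Information Belief Dynamic Programs for Finite Zero-sum Games between Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-sum game between two decentralized teams need not have a value, but it can still be studied by dynamic programming. Kartik, Nayyar and Mitra showed this for finite, finite-horizon games in which players randomize independently, common information accumulates, and private information is updated recursively. Two dynamic programs on the common information belief (CIB) produce numbers that lie between the lower and upper values. If the CIB update does not involve the maximizing team's prescriptions, one of the programs gives the upper value exactly, together with a min-max strategy. We give a short, self-contained proof of these results under the same hypotheses. A telescoping identity writes the cost of any strategy profile as the output of the dynamic program plus a sum of one-step terms. Each assertion follows by controlling the sign of those terms, and no best-response problem has to be solved.

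## I. Introduction

The members of a decentralized team share an objective but act on different information. The common information approach [3] splits each decision into two parts. The common information determines a *prescription*, and the prescription turns private information into an action. For a single team, this leads to a dynamic program whose state is the *common information belief* (CIB), the conditional law of the system state and all private information.

An opposing team creates two difficulties. The game may have no value, and the CIB generally depends on the opponent's prescriptions, which a team cannot see. Kartik, Nayyar and Mitra [1] proved that, for finite games satisfying Assumption 1 below, a min-max and a max-min dynamic program nevertheless bound the upper and lower values. If the minimizing team alone controls the CIB (Assumption 2), the min-max program also solves that team's problem. The purpose of this paper is to simplify the proof.

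The main observation is that a lower bound on the worst-case cost of a strategy does not require a best response to it. It is enough to go forward in time and, at each realization of the common information, maximize the cost-to-go function that the dynamic program already supplies. This reply is a strategy of the original game, even when the strategy it answers is allowed to read past prescriptions. One construction therefore handles both the original game and the expanded game of [1].

*a) Related Work on Games:* The closest works are [1] and its two-player predecessor [2]. Theirs is the only proof of these results that we know of; the later paper [4] invokes the theorems of [1]. That proof has four parts in addition to the belief update.

1. A third, intermediate game is introduced and compared with both the original and the expanded game.
2. The value functions are extended to sub-probability vectors in order to prove continuity.
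3. For each fixed strategy, the opponent's best response is formulated as a Markov decision process on prescription histories. Its value functions are constructed using measurable selection and compared with those of the CIB program.
4. The optimal strategy is carried back through the intermediate game.

For two players with perfect recall, related Bellman equations are derived in [5] from the minimax theorem. That route is unavailable for teams that randomize independently [6]. The difficulty of turning solutions of a public belief game into strategies of the original game is studied in [7].

Our tools are classical. The telescoping identity is the verification identity of Markov control [8], closely related to the performance difference lemma [9]. Telescoping is also used for error analysis in two-player partially observable games [10]. Answering a known strategy stage by stage, using the posteriors that it induces, is a familiar device in repeated games with incomplete information [11].

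*b) Contributions:* (i) We prove Theorems 1–3 of [1] (Theorem 1 below, under Assumption 1) and Theorems 4–5 of [1] (Theorem 2 below, under Assumptions 1 and 2). Parts 1, 3 and 4 above are replaced by one identity and one forward construction, and part 2 by a boundedness argument. The complete proof is in Appendices I–IV and uses only Bayes' rule and compactness. (ii) Under both assumptions, the same identity gives an error bound for approximate dynamic programming. The model, the two theorems, the dynamic programs, the belief update and the substitution (3) are due to [1], [2]. Our contribution is the shorter argument that connects them.

*c) Notation:* Subscripts denote time, and the superscript $i,j$ refers to Player $j$ of Team $i$. An omitted superscript means that all components are collected, so $U_t$ is the action of all players and $\gamma=(\gamma^1,\gamma^2)$. We write $\gamma_{1:t}$ for $(\gamma_1,\dots,\gamma_t)$ and $\Delta\mathcal A$ for the set of distributions on a finite set $\mathcal A$.

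## II. Problem Formulation

Two teams, each with finitely many players, act at times $t=1,\dots,T$. The state and the observations obey

$$X_{t+1}=f_t(X_t,U_t,W^s_t),\qquad Y^{i,j}_t=h^{i,j}_t(X_t,U_{t-1},W^{i,j}_t),\tag{1}$$

with no action argument in the first observation. All these variables take finitely many values. The initial state and the noise variables are mutually independent.

*a) Information Structure:* At time $t$, each player knows a specified subset of the variables $(Y_{1:t},U_{1:t-1})$. The part known to every player of both teams is the common information $C_t$. The remainder is the player's private information $P^{i,j}_t\in\mathcal P^{i,j}_t$. Perfect recall is not required.

**Assumption 1.** We have $C_{t+1}=(C_t,Z_{t+1})$, and the pair $(Z_{t+1},P_{t+1})$ is a fixed function of $(P_t,U_t,Y_{t+1})$.

*b) Strategies and Values:* Each player draws its action from a distribution $g^{i,j}_t(C_t,P^{i,j}_t)\in\Delta\mathcal U^{i,j}_t$, using fresh independent randomness. The maps used by Team $i$ form its strategy $g^i$. In the game $\mathscr G$, Team 1 minimizes and Team 2 maximizes

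$$J(g)=\mathbb E^{g}\Big[\sum_{t=1}^T\ell_t(X_t,U_t)\Big],$$

where the $\ell_t$ are real-valued costs. The upper and lower values are

$$S^u(\mathscr G)=\inf_{g^1}\sup_{g^2}J(g^1,g^2),\qquad S^l(\mathscr G)=\sup_{g^2}\inf_{g^1}J(g^1,g^2).\tag{2}$$

A strategy attaining the outer infimum is a *min-max strategy*, and one attaining the outer supremum is a *max-min strategy*. The game *has a value* if the two numbers agree. This is the case whenever $J$ has a saddle point, which [1] calls a Team Nash equilibrium.

## III. The Expanded Game $\mathscr G_e$

*a) Prescriptions:* A prescription $\gamma^i$ for Team $i$ at time $t$ consists of one map $\gamma^{i,j}:\mathcal P^{i,j}_t\to\Delta\mathcal U^{i,j}_t$ for each of its players. The set $\mathcal B^i_t$ of prescriptions is a finite product of simplices, hence compact.

Let $\mathcal C_1$ be the support of $C_1$ and let $\mathcal C_{t+1}=\mathcal C_t\times\mathcal Z_{t+1}$, where $\mathcal Z_{t+1}$ is the range of $Z_{t+1}$. We call the elements of these finite sets *nodes*. A strategy $g^i$ is simply a table with one prescription $g^i_t(c)=(g^{i,j}_t(c,\cdot))_j$ at each node $c\in\mathcal C_t$. Entries at arguments that cannot occur are immaterial.

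*b) Strategies:* The expanded game $\mathscr G_e$ has the same dynamics and costs as $\mathscr G$. The difference is that Team $i$ may consult the earlier prescriptions of both teams, choosing $\Gamma^i_t=\chi^i_t(C_t,\Gamma_{1:t-1})$. We call $\chi^i$ an *expanded strategy*. The strategies of $\mathscr G$ are those that ignore the second argument.

A pair of expanded strategies generates a table $g$ by successive substitution:

$$g^i_t(c)=\chi^i_t\big(c,\,g_1(c_1),\dots,g_{t-1}(c_{t-1})\big),\tag{3}$$

where $c_s$ is the prefix of $c$ at time $s$. By induction, $\Gamma_t=g_t(C_t)$ along every play. Thus playing $(\chi^1,\chi^2)$ is the same as playing $g$, and its cost is $J(\chi^1,\chi^2)=J(g)$. The values $S^u(\mathscr G_e)$ and $S^l(\mathscr G_e)$ are defined as in (2), with expanded strategies.

### A. The Two Dynamic Programs

Put $\Theta_t=(X_t,P_t)$ and let $\mathcal S_t$ be the simplex of distributions on its range. Under a profile $g$, the CIB is

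$$\Pi_t=\mathbb P^g(\Theta_t=\cdot\mid C_t)\in\mathcal S_t .$$

By (3), conditioning also on $\Gamma_{1:t-1}$, as is done in [1], makes no difference. The initial belief is a function $\Pi_1=\pi_1(C_1)$. Neither this function nor the law of $C_1$ depends on $g$.

By (1) and Assumption 1, $(Z_{t+1},\Theta_{t+1})$ is a fixed function of $(\Theta_t,U_t)$ and of noise independent of $(C_t,\Theta_t,U_t)$. Its conditional law given $(C_t,\Theta_t,U_t)=(c,\theta,u)$ is therefore a kernel $Q_t(z,\theta'\mid\theta,u)$ that depends on neither $c$ nor $g$. We take $Z_{T+1}$ and $\Theta_{T+1}$ to be constant.

For a belief $\pi\in\mathcal S_t$ and a pair of prescriptions $\gamma$, consider the following distribution of $(\theta,u,z,\theta')$, where $\theta=(x,p)$:

$$\pi(\theta)\,\prod_{i,j}\gamma^{i,j}(u^{i,j}\mid p^{i,j})\;Q_t(z,\theta'\mid\theta,u).\tag{4}$$

Under this distribution, let

- $\tilde\ell_t(\pi,\gamma)$ be the mean of $\ell_t(x,u)$;
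- $q_t(z\mid\pi,\gamma)$ be the probability of $z$;
- $F_t(\pi,\gamma,z)\in\mathcal S_{t+1}$ be the conditional law of $\theta'$ given $z$, chosen arbitrarily if $q_t(z\mid\pi,\gamma)=0$.

For a function $V:\mathcal S_{t+1}\to\mathbb R$, define

$$(L_tV)(\pi,\gamma)=\tilde\ell_t(\pi,\gamma)+\sum_z q_t(z\mid\pi,\gamma)\,V\big(F_t(\pi,\gamma,z)\big).\tag{5}$$

**Lemma 1** (Proof in App. I). *Let Assumption 1 hold and let $g$ be any profile. Then $\Pi_{t+1}=F_t(\Pi_t,\Gamma_t,Z_{t+1})$ almost surely. Moreover, for any functions $V_t:\mathcal S_t\to\mathbb R$ with $V_{T+1}=0$, and with $w_t=L_tV_{t+1}$,*

$$J(g)=\mathbb E[V_1(\Pi_1)]+\sum_{t=1}^T\mathbb E^g\big[w_t(\Pi_t,\Gamma_t)-V_t(\Pi_t)\big].\tag{6}$$

*a) Values:* Starting from $V^u_{T+1}=V^l_{T+1}=0$, the min-max and max-min programs are

$$w^u_t=L_tV^u_{t+1},\qquad V^u_t(\pi)=\min_{\gamma^1}\max_{\gamma^2}w^u_t(\pi,\gamma^1,\gamma^2),\tag{7}$$

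$$w^l_t=L_tV^l_{t+1},\qquad V^l_t(\pi)=\max_{\gamma^2}\min_{\gamma^1}w^l_t(\pi,\gamma^1,\gamma^2).\tag{8}$$

Their outputs are $v^u=\mathbb E[V^u_1(\Pi_1)]$ and $v^l=\mathbb E[V^l_1(\Pi_1)]$.

**Lemma 2** (Proof in App. II). *The functions in (7) and (8) are continuous, and all the extrema are attained.*

*b) Optimal Strategies:* Let $\Xi^1_t(\pi)$ be any outer minimizer in (7), and let $\Xi^2_t(\pi)$ be any outer maximizer in (8). For a node $c=(c_1,z_2,\dots,z_t)$, let $\pi_t(c,\gamma_{1:t-1})$ be the result of iterating $\pi_{s+1}=F_s(\pi_s,\gamma_s,z_{s+1})$ from $\pi_1(c_1)$. By Lemma 1, under every profile,

$$\Pi_t=\pi_t(C_t,\Gamma_{1:t-1})\quad\text{almost surely}.\tag{9}$$

Define expanded strategies by $\chi^{i*}_t(c,\gamma_{1:t-1})=\Xi^i_t(\pi_t(c,\gamma_{1:t-1}))$.

**Theorem 1** ([1, Theorems 1–3]; proof in App. III). *For the finite game of Section II, under Assumption 1,*

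$$S^l(\mathscr G)\le S^l(\mathscr G_e)=v^l\le v^u=S^u(\mathscr G_e)\le S^u(\mathscr G).$$

*In $\mathscr G_e$, the strategy $\chi^{1*}$ is min-max and the strategy $\chi^{2*}$ is max-min. If $\mathscr G$ has a value, all six numbers equal that value.*

*Remark 1.* Each profile produces only finitely many beliefs, so the theorem holds for all selections $\Xi^i_t$, measurable or not. Borel selections also exist. Indeed, the beliefs at which a given compact set contains an optimizer form a closed set, by continuity. The theorem of [12] gives a Borel selection of any correspondence with nonempty closed values in a compact metric space for which all such sets are Borel. If $F_t$ is taken to be uniform where $q_t=0$, the resulting $\chi^{i*}$ are Borel. Our proof then applies unchanged when $\mathscr G_e$ is restricted to Borel strategies.

## IV. When Team 1 Alone Controls the CIB

The strategy $\chi^{1*}$ reads Team 2's prescriptions only in order to compute the CIB. The next assumption removes that need. Several information structures that satisfy it are given in [1, Sec. IV-A].

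**Assumption 2.** There are fixed maps $F^1_t:\mathcal S_t\times\mathcal B^1_t\times\mathcal Z_{t+1}\to\mathcal S_{t+1}$ such that, under every profile, $\Pi_{t+1}=F^1_t(\Pi_t,\Gamma^1_t,Z_{t+1})$ almost surely.

By (3), it does not matter whether "every profile" refers to $\mathscr G$ or to $\mathscr G_e$.

> **Algorithm 1** (from [1]): strategy of Player $j$ in Team 1.
>
> Set $\rho_1=\pi_1(C_1)$. For $t=1,\dots,T$:
> 1. Compute $\Gamma^1_t=\Xi^1_t(\rho_t)$.
> 2. Draw $U^{1,j}_t$ from $\Gamma^{1,j}_t(\cdot\mid P^{1,j}_t)$.
> 3. On seeing $Z_{t+1}$, set $\rho_{t+1}=F^1_t(\rho_t,\Gamma^1_t,Z_{t+1})$.

Since $\rho_t$ is a fixed function of $C_t$, the algorithm defines a strategy $g^{1*}$ of the original game.

**Theorem 2** ([1, Theorems 4–5]; proof in App. IV). *For the finite game of Section II, under Assumptions 1 and 2,*

$$S^u(\mathscr G)=S^u(\mathscr G_e)=v^u,$$

*and $g^{1*}$ is a min-max strategy in $\mathscr G$. The same conclusions hold if $v^u$ and $\Xi^1$ are computed from (7) with $F^1_t$ in place of $F_t$.*

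In the latter version, (7) is read as an inf-sup, and $\Xi^1_t$ is arbitrary wherever the infimum is not attained. The proof shows that this cannot happen at a belief that occurs with positive probability.

## V. An Example and an Error Bound

*a) Assumption 2 cannot be dropped:* The following example uses the familiar cost of independent randomization [6]. Let $T=2$, with no information available to any player. At time 1, the single player of Team 2 chooses a bit, which becomes $X_2$. At time 2, the two players of Team 1 each guess that bit. The total cost is 0 if both are right and 1 otherwise.

If the CIB gives probability $\beta$ to $X_2=1$, then $V^u_2=\min\{\beta,1-\beta\}$, so $v^u=1/2$. In $\mathscr G$, if the players guess 1 with probabilities $a$ and $b$, the worst-case cost is $1-\min\{ab,(1-a)(1-b)\}$. The two numbers in the minimum have product at most $1/16$, and both equal $1/4$ when $a=b=1/2$. Hence $S^u(\mathscr G)=3/4>v^u$.

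*b) Approximate programs:* Identity (6) holds for arbitrary functions $V_t$. It therefore yields a residual bound of the kind that is standard in approximate dynamic programming [13].

**Corollary 1** (Proof in App. V). *Let Assumptions 1 and 2 hold. Let $\hat V_t:\mathcal S_t\to\mathbb R$ be continuous, with $\hat V_{T+1}=0$. Put $\hat w_t=L_t\hat V_{t+1}$ and $\bar V_t=\min_{\gamma^1}\max_{\gamma^2}\hat w_t$. Suppose that these functions and maps $\hat\Xi_t:\mathcal S_t\to\mathcal B^1_t$ satisfy, for all $t\le T$ and $\pi\in\mathcal S_t$,*

$$|\hat V_t(\pi)-\bar V_t(\pi)|\le\varepsilon_t,\qquad \max_{\gamma^2}\hat w_t(\pi,\hat\Xi_t(\pi),\gamma^2)\le\bar V_t(\pi)+\delta_t .$$

*Then Algorithm 1, run with $\hat\Xi$ in place of $\Xi^1$, has worst-case cost at most $S^u(\mathscr G)+\sum_t(2\varepsilon_t+\delta_t)$.*

## VI. Conclusions

For finite games under Assumption 1, the dynamic programming results of [1] follow from the signs of the terms in one identity. Against any given strategy, Team 2 can make every term nonnegative using a strategy of the original game. Team 1 can make every term nonpositive whenever it can compute the CIB. It can always do so in the expanded game, and under Assumption 2 it can do so in the original game as well.

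## References

[1] D. Kartik, A. Nayyar and U. Mitra, "Common information belief based dynamic programs for stochastic zero-sum games with competing teams," arXiv:2102.05838, 2021.

[2] D. Kartik and A. Nayyar, "Upper and lower values in zero-sum stochastic games with asymmetric information," *Dynamic Games and Applications*, 2020; arXiv:1909.01445.

[3] A. Nayyar, A. Mahajan and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Transactions on Automatic Control*, vol. 58, no. 7, pp. 1644–1658, 2013.

[4] D. Kartik, S. Sudhakara, R. Jain and A. Nayyar, "Optimal communication and control strategies for a multi-agent system in the presence of an adversary," arXiv:2209.03888, 2022.

[5] O. Buffet, J. Dibangoye, A. Delage, A. Saffidine and V. Thomas, "On Bellman's optimality principle for zs-POSGs," arXiv:2006.16395, 2020.

[6] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games and Economic Behavior*, vol. 21, pp. 309–321, 1997.

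[7] S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter and N. Brown, "Abstracting imperfect information away from two-player zero-sum games," in *International Conference on Machine Learning*, 2023.

[8] P. Mandl, "Estimation and control in Markov chains," *Advances in Applied Probability*, vol. 6, pp. 40–60, 1974.

[9] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *International Conference on Machine Learning*, 2002.

[10] E. C. Escudie, M. Sabatelli, O. Buffet and J. S. Dibangoye, "ε-optimally solving two-player zero-sum POSGs," arXiv:2511.11282, 2025.

[11] J.-F. Mertens, S. Sorin and S. Zamir, *Repeated Games*, Cambridge University Press, 2015.

[12] K. Kuratowski and C. Ryll-Nardzewski, "A general theorem on selectors," *Bull. Acad. Polon. Sci.*, vol. 13, pp. 397–403, 1965.

[13] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

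## Appendix I: Proof of Lemma 1

Given $C_t$, both $\Pi_t$ and $\Gamma_t=g_t(C_t)$ are fixed. By the chain rule, the conditional law of $(\Theta_t,U_t,Z_{t+1},\Theta_{t+1})$ is (4) with $(\pi,\gamma)=(\Pi_t,\Gamma_t)$. Since $C_{t+1}=(C_t,Z_{t+1})$, conditioning further on $Z_{t+1}$ gives $\Pi_{t+1}=F_t(\Pi_t,\Gamma_t,Z_{t+1})$. Hence, by (5),

$$\mathbb E^g\big[\ell_t(X_t,U_t)+V_{t+1}(\Pi_{t+1})\mid C_t\big]=w_t(\Pi_t,\Gamma_t).$$

Subtract $V_t(\Pi_t)$, take expectations and sum over $t$. The left side telescopes to $J(g)-\mathbb E[V_1(\Pi_1)]$. ∎

## Appendix II: Proof of Lemma 2

Let $V$ be continuous on the compact set $\mathcal S_{t+1}$. The functions $\tilde\ell_t$ and $q_t$ are polynomials in $(\pi,\gamma)$. Each summand $q_t\,V(F_t)$ in (5) is continuous where $q_t>0$, since $F_t$ is a polynomial divided by $q_t$ there. It is also continuous where $q_t=0$, since its absolute value is everywhere at most $q_t\max|V|$. So $L_tV$ is continuous.

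A continuous function on a product of compact metric spaces is uniformly continuous. Its maximum or minimum over one factor is therefore attained and is continuous in the remaining variables. Backward induction from $V^u_{T+1}=V^l_{T+1}=0$ finishes the proof. ∎

## Appendix III: Proof of Theorem 1

We use (6) with $V_t=V^u_t$, so that its first term is $v^u$.

**(A)** *For every expanded strategy $\chi^1$, there is a strategy $g^2$ of $\mathscr G$ with $J(\chi^1,g^2)\ge v^u$.*

Fill in a table $g$ in increasing order of time. At a node $c\in\mathcal C_t$, let $\gamma_{1:t-1}$ be the entries already placed at its prefixes, and let $\pi=\pi_t(c,\gamma_{1:t-1})$. Set

$$g^1_t(c)=\chi^1_t(c,\gamma_{1:t-1}),\qquad g^2_t(c)\in\operatorname*{arg\,max}_{\gamma^2}\,w^u_t(\pi,g^1_t(c),\gamma^2).$$

By (7), $w^u_t(\pi,g_t(c))\ge V^u_t(\pi)$. The completed $g^2$ is a strategy of $\mathscr G$, and $g$ is the table that $(\chi^1,g^2)$ generates in (3). By (9), every summand in (6) is nonnegative. This proves (A).

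**(B)** *For every expanded strategy $\chi^2$, we have $J(\chi^{1*},\chi^2)\le v^u$.*

Under the table generated by this pair, (9) gives $\Gamma^1_t=\Xi^1_t(\Pi_t)$ almost surely. Then $w^u_t(\Pi_t,\Gamma_t)\le V^u_t(\Pi_t)$, so every summand in (6) is nonpositive. This proves (B).

Statement (A) applies to both games, giving $S^u(\mathscr G)\ge v^u$ and $S^u(\mathscr G_e)\ge v^u$. With (B), it follows that $S^u(\mathscr G_e)=v^u$ and that $\chi^{1*}$ is min-max.

Now exchange the teams and negate the costs. The min-max value functions of the new game are $-V^l_t$. What we have just proved then says that $S^l(\mathscr G)\le S^l(\mathscr G_e)=v^l$ and that $\chi^{2*}$ is max-min. Finally, $S^l(\mathscr G_e)\le S^u(\mathscr G_e)$ because $\sup\inf\le\inf\sup$. If $\mathscr G$ has a value, the two ends of the chain coincide. ∎

## Appendix IV: Proof of Theorem 2

Let $g^{1*}$ play against any $g^2$. We have $\rho_1=\Pi_1$, and by Assumption 2 the two sequences obey the same recursion. Thus $\rho_t=\Pi_t$ and $\Gamma^1_t=\Xi^1_t(\Pi_t)$ almost surely. As in (B), every summand in (6) is nonpositive. Together with Theorem 1, this gives

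$$S^u(\mathscr G)\le\sup_{g^2}J(g^{1*},g^2)\le v^u=S^u(\mathscr G_e)\le S^u(\mathscr G),$$

which proves the first assertion.

For the second, call $\pi\in\mathcal S_t$ *reachable* if, under some profile, it is the CIB at a node $c\in\mathcal C_t$ of positive probability. Overwriting the entry at $c$ with any $\gamma$ changes neither that probability nor $\pi$. If $q_t(z\mid\pi,\gamma)>0$, the node $(c,z)$ then has positive probability, and its CIB equals both $F_t(\pi,\gamma,z)$ and $F^1_t(\pi,\gamma^1,z)$. So these two beliefs are equal and reachable.

By backward induction, the two versions of (7) have the same $w^u_t(\pi,\cdot)$ at every reachable $\pi$, and hence the same values and minimizers there. Since $\Pi_t$ is almost surely reachable, $v^u$ is unchanged and the argument above applies to either version. ∎

## Appendix V: Proof of Corollary 1

The functions $\hat w_t$ are continuous by Appendix II. Apply (6) with $V_t=\hat V_t$. Against any $g^1$, construction (A) with $\hat w_t$ in place of $w^u_t$ makes the $t$-th summand at least $-\varepsilon_t$. Hence

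$$\mathbb E[\hat V_1(\Pi_1)]\le S^u(\mathscr G)+\sum_t\varepsilon_t .$$

When Algorithm 1 is run with $\hat\Xi$ against any $g^2$, we again have $\rho_t=\Pi_t$ almost surely, so the $t$-th summand is at most $\varepsilon_t+\delta_t$. The cost is therefore at most $\mathbb E[\hat V_1(\Pi_1)]+\sum_t(\varepsilon_t+\delta_t)$. Combining the two bounds proves the claim. ∎
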